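# The Price of Dominating Least Squares in Empirical Bayes Regression

Claude

*Autonomous unpublished manuscript*

We consider prediction in a normal linear model with a fixed design of rank $r\ge3$, any number of regressors, and at least one residual degree of freedom. We ask how much of the Bayes risk saving of ridge regression can be kept by a predictor that is never worse than least squares. The saving of ridge regression is the arithmetic mean of a quadratic form in normal variables. For every positive definite quadratic loss and normal prior, we give an explicit predictor that dominates least squares and saves at least the harmonic mean of that form, up to the usual factor for estimating the variance. When the loss and prior matrices commute, we determine the largest possible saving up to absolute constants, uniformly in the design and the dimension. It can exceed the known guarantees by an unbounded factor. Under an ordering condition met by the usual losses and priors, one empirical Bayes predictor attains this order for all values of the prior variance at once.

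*Key words and phrases:* Adaptation, empirical Bayes method, harmonic mean, James-Stein estimator, minimaxity, multicollinearity, restricted Bayes problem, ridge regression.

## 1 Introduction

Consider the linear regression model
$$y=\beta_0 1_n+X\beta+\epsilon,\qquad \epsilon\sim\mathcal N_n(0,\sigma^2I_n),$$
where $X$ is a fixed, centered $n\times p$ matrix of rank $r$, with $3\le r\le n-2$. The number $p$ may be much larger than $n$. Write the singular value decomposition as $X=LDA^t$, with $L^tL=A^tA=I_r$ and $D=\mathrm{diag}(d_1,\dots,d_r)$. We number the singular values from the smallest, $0<d_1\le\dots\le d_r$.

Put $Z=L^ty$, $\theta=DA^t\beta$ and $V=|y-\bar y1_n-LZ|^2$. Then $Z$ and $V$ are independent, and
$$Z\sim\mathcal N_r(\theta,\sigma^2I_r),\qquad V\sim\sigma^2\chi^2_\nu,\qquad \nu=n-r-1\ge1 .$$
The least squares estimator of $\theta$ is $Z$. Given a positive definite matrix $W$, the *saving* of a possibly randomized estimator $\delta$ is
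$$\Delta_\delta(\theta,\sigma)=\mathrm{tr}\,W-E[(\delta-\theta)^tW(\delta-\theta)]/\sigma^2 .$$
The estimator is *minimax* if $\Delta_\delta\ge0$ everywhere, that is, if it is never worse than least squares.

Srivastava and Kubokawa (2005) use the priors $\theta\sim\mathcal N_r(0,\sigma^2\Gamma)$ with $\Gamma=\lambda I_r$ or $\Gamma=\lambda D^2$, and estimate $\lambda$ from the data. The second prior leads to ridge regression. For $W\propto I_r$, they prove that their modified ridge predictor is minimax if $\sum_id_1^2/d_i^2>2$. This fails when one singular value is much smaller than the rest, the very case for which ridge regression was designed.

This conflict between minimaxity and the treatment of multicollinearity was pointed out by Casella (1980, 1985). Maruyama and Strawderman (2005) obtain stable minimax estimators for all full rank designs, but find little gain in the ill-conditioned cases. We ask how much gain is possible.

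Let $B(\delta;\Gamma)$ be the mean of $\Delta_\delta(\theta,1)$ under $\theta\sim\mathcal N_r(0,\Gamma)$, where $\Gamma$ is nonnegative definite. Define
$$G(\Gamma)=\sup\{B(\delta;\Gamma):\ \delta\text{ is minimax}\}.\tag{1.1}$$
The choice $\sigma=1$ is immaterial, and all our estimators are scale equivariant.

Problem (1.1) is a restricted Bayes problem in the sense of Hodges and Lehmann (1952). Berger (1982b) studied its spherically symmetric case. The closest work on the general case is that of Berger (1982a) and Tan (2015). The unrestricted Bayes saving is a sum of terms $s_1\ge\dots\ge s_r$, one for each direction. For known $\sigma$, Berger's minimax estimator saves at least $s_3+\dots+s_r$, and Tan's guarantees are of no larger order. These guarantees give up $s_1$ and $s_2$, which under strong multicollinearity can make up almost the whole sum.

We find how much of $s_1$ and $s_2$ can be recovered. Section 2 describes the estimators. Section 3 states their risk properties, including the order of $G(\Gamma)$ when $W$ and $\Gamma$ commute. Section 4 treats some collinear designs, and Section 5 discusses the limits of the results. The proofs are in the Appendix.

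Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. In particular, they do not depend on $r,\nu,W$ or $\Gamma$.

## 2 Bayes and Empirical Bayes Estimators

Let $s_1\ge\dots\ge s_r>0$ be the eigenvalues of $W(I+\Gamma)^{-1}$, and put
$$S_1=\sum_{i\ge1}s_i,\qquad S_2=\sum_{i\ge2}s_i,\qquad S_3=\sum_{i\ge3}s_i .$$
Choose an orthogonal $O$ such that $U=OW^{-1/2}Z$ has marginal covariance $\sigma^2\mathrm{diag}(1/s_i)$ under the prior. For $\delta=Z-W^{-1/2}O^tF(U,V)$, the identity of Stein (1981) gives
$$\Delta_\delta(\theta,1)=E_\theta\big[2\,\mathrm{div}_uF-|F|^2\big].\tag{2.1}$$
It holds when each $F_i$ is absolutely continuous in $u_i$ on almost every line, and $|F|^2$ and the $\partial_iF_i$ are integrable.

When $W$ and $\Gamma$ commute, we rotate $Z$ so that
$$W=\mathrm{diag}(w_i),\quad\Gamma=\mathrm{diag}(\tau_i^2),\quad s_i=\frac{w_i}{1+\tau_i^2},\quad U_i=\frac{Z_i}{\sqrt{w_i}} .\tag{2.2}$$

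### 2.1 Bayes ridge estimator (BR)

The Bayes estimator is $\delta^{BR}=\Gamma(I+\Gamma)^{-1}Z$. Marginally, $(Z-\delta^{BR})^tW(Z-\delta^{BR})/\sigma^2$ is distributed as $\sum s_i\xi_i^2$, where $\xi\sim\mathcal N_r(0,I)$. The arithmetic mean of this form is $S_1=B(\delta^{BR};\Gamma)$. Its harmonic mean is
$$H=\Big\{E\frac1{\sum s_i\xi_i^2}\Big\}^{-1}=2\Big\{\int_0^\infty\prod_{i=1}^r(1+ts_i)^{-1/2}dt\Big\}^{-1}.\tag{2.3}$$

### 2.2 Harmonic mean estimator (HM)

With $\Sigma_t=I+\Gamma+tW$, define
$$\delta^{HM}=Z-\frac{(r-2)V}{\nu+2}\cdot\frac{\int_0^\infty(\det\Sigma_t)^{-1/2}(Z^t\Sigma_t^{-1}Z)^{-(r+2)/4}\,\Sigma_t^{-1}Z\,dt}{\int_0^\infty(\det\Sigma_t)^{-1/2}(Z^t\Sigma_t^{-1}Z)^{-(r-2)/4}\,dt}.$$
This is the James-Stein estimator when $W$ and $\Gamma$ are multiples of $I$. In general it results from Stein's (1981) superharmonic construction, applied to the classical potential of a mass stratified on similar ellipsoids (Chandrasekhar, 1969).

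### 2.3 Adaptive empirical Bayes estimator (AD)

Now let $\lambda\ge0$ be unknown, and assume
$$W=\mathrm{diag}(w_i),\quad \Gamma_\lambda=\lambda\,\mathrm{diag}(t_i),\qquad w_1\ge\dots\ge w_r,\quad 0<t_1\le\dots\le t_r .\tag{2.4}$$
Then $s_i(\lambda)=w_i/(1+\lambda t_i)$ is nonincreasing in both $i$ and $\lambda$. Define $0=\lambda_0<\lambda_1<\cdots$ by $S_3(\lambda_j)=T_j:=2^{-j}S_3(0)$.

For $j\ge1$, let $n_{ij}=\min\{s_i(\lambda_j),s_3(\lambda_j)\}$, and put
$$Q_j(u)=\frac1{T_j}\sum_{i\ge1}n_{ij}^2u_i^2,\qquad Q^*_j(u)=\frac1{T_j}\sum_{i\ge3}n_{ij}^2u_i^2,\qquad J_j(u)=\frac{(n_{1j}u_1,\dots,n_{rj}u_r)^t}{\{1+Q_j(u)\}^{5/4}} .$$
The $J_j$ are damped versions of the shrinkage terms of Berger (1976).

Say that a prior has *type* $q=2$ if $s_2>S_3$, type $q=1$ if $s_2\le S_3$ and $s_1>S_2$, and type $q=0$ otherwise. Let $q_j$ be the type of $\Gamma_{\lambda_j}$. Lemma 6.4 constructs from $\Gamma_{\lambda_j}$ a vector field $F_j$ that depends on, and acts on, only the first $q_j$ coordinates. If $q_j=0$, set $F_j=0$.

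Draw an independent Dirichlet vector $(\kappa_1,\kappa_2,\kappa_3)$ with parameters $(\frac14,\frac14,\frac{\nu-1}2)$, omitting the third entry if $\nu=1$. Put $\zeta=(\kappa_1V/2)^{1/2}$ and $\zeta'=(\kappa_2V/2)^{1/2}$. Then $\zeta^2/\sigma^2$ and $\zeta'^2/\sigma^2$ are independent standard gamma variables with shape $1/4$.

In the manner of Lepski (1990), define the events
$$\mathcal B_j=\{Q_j^*(U)\le4\zeta'^2\},\qquad \mathcal A_j=\mathcal B_j\setminus\bigcup_{1\le l\le j-20}\mathcal B_l .$$
If $q_j=1$, intersect $\mathcal A_j$ also with $\{s_2(\lambda_j)U_2^2\le\zeta'^2\}$. At most 20 of the $\mathcal A_j$ occur together. With absolute constants $C_0$ and $\varepsilon_0$ chosen in Section 6.5, let
$$F=\varepsilon_0\zeta\sum_{j\ge1}\big\{C_0J_j(U/\zeta)+1_{\mathcal A_j}F_j(U/\zeta)\big\}.\tag{2.5}$$
The estimator $\delta^{AD}$ is the average of $Z-W^{-1/2}F$ over the Dirichlet vector.

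Like the limited translation rules of Efron and Morris (1971), each $F_j$ obtains a large gain near the prior mean at the cost of a small loss over a wide region. The terms $J_j$ pay for that loss.

## 3 The Predictors and Their Risk Properties

Let a future regressor $x$ be independent of the data, take values in the row space of $X$, and have mean zero and covariance $M$ of rank $r$. The predictor $\bar y+x^tAD^{-1}\delta$ of a new response has mean squared error
$$\sigma^2\{1+n^{-1}+\mathrm{tr}\,W-\Delta_\delta(\theta,\sigma)\},\qquad W=D^{-1}A^tMAD^{-1}.$$
Thus $\sigma^2\Delta_\delta$ is the reduction in prediction error.

The choice $M=X^tX/n$, used by Copas (1983) and by Srivastava and Kubokawa (2005), gives $W=I/n$. The choice $M=AA^t$ gives $W=D^{-2}$, which is squared error in the estimable coefficients. Both satisfy (2.4) with $\Gamma_\lambda=\lambda D^2$. With $\Gamma_\lambda=\lambda I$, every $W$ satisfies (2.4) after a rotation.

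**Theorem 3.1** *For every $W$ and $\Gamma$, the estimator $\delta^{HM}$ has positive saving at every $(\theta,\sigma)$, and*
$$B(\delta^{HM};\Gamma)\ge\frac{\nu}{\nu+2}\,H .$$

To state the main result, let
$$\ell=\log\frac{eS_2}{S_3},\qquad k_1^2=\log\Big(e\ell\sqrt{S_1/S_2}\Big),\qquad k_2^2=\log(e\ell),$$
so that $k_1\ge k_2\ge1$. Lemma 6.1 shows that $H\ge S_3$ and $H\asymp\sqrt{S_1S_2}/\ell$. In the commuting case (2.2), define
$$K_i=\min\Big\{k_i,\sqrt{1+\tau_i^{-2}}\Big\},\qquad \Psi(\Gamma)=\frac{\sqrt{S_1S_2}}{\ell}\,K_1K_2,$$
with $K_i=k_i$ if $\tau_i=0$.

**Theorem 3.2** *If $W$ and $\Gamma$ commute, then*
$$c\,\Psi(\Gamma)\le G(\Gamma)\le C\,\Psi(\Gamma).$$
*For arbitrary $W$ and $\Gamma$, we have $G(\Gamma)\le C\sqrt{S_1S_2}\,k_1k_2/\ell$. Both upper bounds remain true when $\sigma$ is known.*

In the commuting case, one residual degree of freedom therefore gives the same order of saving as a known variance. Under (2.4), knowledge of $\lambda$ is not needed either.

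**Theorem 3.3** *Assume (2.4). Then $\delta^{AD}$ has positive saving at every $(\theta,\sigma)$, and*
$$B(\delta^{AD};\Gamma_\lambda)\ge c\,G(\Gamma_\lambda)\qquad\text{for all }\lambda\ge0 .$$

**Corollary 3.1**

(1) *For all $W$ and $\Gamma$, we have $H/3\le G(\Gamma)\le CH\log(eS_1/H)$. Along any sequence of problems, $G(\Gamma)/S_1\to0$ if and only if $S_3/S_1\to0$.*

(2) *If $W$ and $\Gamma$ commute and $\tau_1,\tau_2\ge1$, then $B(\delta^{HM};\Gamma)\asymp G(\Gamma)\asymp H$.*

(3) *If $s_1/S_1\to0$ and $\nu\to\infty$, then $B(\delta^{HM};\Gamma)/B(\delta^{BR};\Gamma)\to1$.*

## 4 Examples of Collinear Designs

Take $W=D^{-2}$ and $\Gamma=\lambda D^2$ with $0\le\lambda\le1$. Suppose that $m$ singular values equal $N^{-1/2}$ and the others equal 1, where $N\ge r$. Then $s_i\asymp N$ for $i\le m$, and $s_i\asymp1$ otherwise. Theorem 3.2 gives Table 1.

Table 1: Orders of the savings, with $\ell_N=\log(eN/r)$

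| $m$ | Bayes ridge, $S_1$ | Earlier guarantee, $S_3$ | Best minimax saving, attained in order by AD |
|---|---|---|---|
| 1 | $N$ | $r$ | $\sqrt{Nr\,\ell_N}$ |
| 2 | $N$ | $r$ | $N\log(e\ell_N)/\ell_N$ |
| 3 | $N$ | $N$ | $N$ |

With one near-collinearity, the best minimax saving grows roughly as the square root of the condition number $N$. With two, minimaxity costs only a logarithmic factor, although there is no Stein effect in two dimensions.

For $r=3$, the guarantee of Theorem 3.1 can be computed in these cases:
$$H=\frac{\sqrt{N-1}}{\arctan\sqrt{N-1}}\ \text{ for } s=(N,1,1),\qquad H=\frac{\sqrt{N(N-1)}}{\operatorname{arcosh}\sqrt N}\ \text{ for } s=(N,N,1).$$
At $N=100$ these are about 6.8 and 33.2, whereas $S_3=1$.

## 5 Concluding Remarks

A predictor that is never worse than least squares can keep a fixed share of the Bayes saving of ridge regression exactly when that saving is not concentrated in two directions. When it is so concentrated, the recoverable part is the harmonic mean $H$, up to a logarithmic factor. We have determined that factor for commuting $W$ and $\Gamma$, but not in general.

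The estimator HM requires only one-dimensional integrals and has an explicit guarantee. The constants for AD have not been optimized, and we make no claim about its numerical performance. The case $r=n-1$ with unknown variance is not covered.

## 6 Appendix

We take $\sigma=1$, and write $\phi$ for the standard normal density.

### 6.1 The harmonic mean

**Lemma 6.1** *$S_3\le H\le S_1$ and $H\asymp\sqrt{S_1S_2}/\ell$.*

**Proof.** Jensen's inequality gives $H\le S_1$. Let $\Pi(t)=\prod(1+ts_i)$. Replacing $s_1,s_2$ by $s_3$ and using concavity of the logarithm gives $\Pi(t)\ge(1+ts_3)^{2+S_3/s_3}$. Hence $H\ge S_3$ by (2.3).

For $j\le3$, the coefficient of $t^j$ in $\Pi$ is at least $S_1\cdots S_j/j!$. Use $j=1,2,3$ on the three intervals separated by $1/S_2$ and $1/S_3$. This gives $\int\Pi^{-1/2}\le7\ell/\sqrt{S_1S_2}$. On $[1/(2S_2),1/S_3]$ we have $\Pi(t)\le9et^2S_1S_2$, which gives the reverse bound. ■

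**Proof of Theorem 3.1.** Put $\alpha=(r-2)/2$ and
$$\rho_t^2=\sum_i\frac{s_iu_i^2}{1+ts_i},\qquad h(u)=\int_0^\infty\Pi(t)^{-1/2}\rho_t^{-\alpha}dt .$$
The integrand and its $u$-derivatives are $O(t^{-1-\alpha/2})$ as $t\to\infty$, locally uniformly in $u\ne0$. The estimator HM corresponds to $F=-2V(\nu+2)^{-1}\nabla\log h$. This field is smooth off the origin and homogeneous of degree $-1$, so (2.1) applies. Both $V/(\nu+2)$ and its square have mean $\nu/(\nu+2)$, and therefore
$$\Delta_\delta(\theta,1)=\frac{\nu}{\nu+2}E_\theta\Big[\frac{-4\nabla^2h}{h}\Big],$$
where $\nabla^2$ is the Laplacian. Differentiation shows that
$$\Pi^{-1/2}\nabla^2\rho_t^{-\alpha}=2\alpha\,\partial_t\big(\Pi^{-1/2}\rho_t^{-\alpha-2}\big).$$
Thus $\nabla^2h=-2\alpha\rho_0^{-\alpha-2}<0$, and the saving is positive.

Marginally, $\xi=(\sqrt{s_i}U_i)$ is standard normal and $\rho_0=|\xi|$. The variable $\rho_0^\alpha h$ depends only on $\xi/|\xi|$, so it is independent of $\rho_0$. Since $E\rho_0^{-2}=1/(2\alpha)$, Jensen's inequality gives
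$$B(\delta^{HM};\Gamma)\ge\frac{\nu}{\nu+2}\cdot\frac4{E[\rho_0^\alpha h]},\qquad E[\rho_0^\alpha h]=\frac{Eh}{E\rho_0^{-\alpha}} .$$
Now $\rho^{-\alpha}$ is a constant multiple of $\int_0^\infty x^{\alpha/2-1}e^{-x\rho^2/2}dx$, and
$$\int_0^\infty\Pi^{-1/2}E e^{-x\rho_t^2/2}dt=\int_0^\infty\prod_i(1+x+ts_i)^{-1/2}dt=\frac2H(1+x)^{-\alpha}.$$
Also $Ee^{-x\rho_0^2/2}=(1+x)^{-\alpha-1}$. Consequently
$$E[\rho_0^\alpha h]=\frac2H\cdot\frac{\mathrm{Beta}(\alpha/2,\alpha/2)}{\mathrm{Beta}(\alpha/2,\alpha/2+1)}=\frac4H .\qquad ■$$

### 6.2 Proof of the upper bounds in Theorem 3.2

Regard priors as measures on the mean of $U$, and let $\pi_0$ be the given prior. For a finite measure $\pi$ with marginal density $m_\pi$, the identity of Brown (1971) says that the largest value of $\int\Delta_\delta\,d\pi$ over all $\delta$ is $I(m_\pi)$, where $I(m)=\int|\nabla m|^2/m$. Hence, for any $\delta$ with $\Delta_\delta(\cdot,1)\ge0$,
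$$\pi\ge a\pi_0\quad\Longrightarrow\quad B(\delta;\Gamma)\le I(m_\pi)/a .\tag{6.1}$$
We build $\pi$ from a logarithmic cutoff in the plane and from lattices. Lattice-like priors occur in the related one-dimensional problem of Bickel (1983).

Rescale $W$ so that $S_2=2$. Put $R=e\sqrt{S_2/S_3}$, so that $\log R\ge\ell/2$. On $\mathbb R^2$ define
$$f_0(x)=\min\Big\{1,\frac{\log_+(R/|x|)}{\log R}\Big\},\qquad f=\max\{2f_0,e^{-|x|^2/4}\}.$$
We have $\int|\nabla f_0|^2=2\pi/\log R$ and $\int f_0^2\le\pi R^2/(2\log^2R)$. Also $f=2f_0$ on $|x|\le\sqrt R$. It follows that
$$\int|\nabla f|^2+S_3\int f^2\le C/\ell .\tag{6.2}$$

First assume (2.2), and let $\psi(x)=e^{-x^2/2}$. Call $i\in\{1,2\}$ *diffuse* if $s_i\ge1$ and $K_i<k_i$. Define a number $h_i$ and a measure $\Lambda_i$ as follows.

- If $i$ is diffuse, let $\Lambda_i=\psi(x)dx$ and $h_i=1/(K_i\sqrt{s_i})$. Here $h_i\le1$ is the standard deviation of coordinate $i$ under $\pi_0$.
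- Otherwise, let $h_i=1/(k_i\sqrt{1+s_i})$, and let $\Lambda_i$ put mass $h_i\psi(lh_i)$ at $lh_i$ for each integer $l$.

If $s_i<1$, then $k_i\le2$. So in all cases $1/h_i\le C\sqrt{S_i}K_i$.

Let $\Lambda=(f^2-\psi\otimes\psi)dx+\Lambda_1\otimes\Lambda_2$, which is a positive measure. Convolve it, in each non-diffuse coordinate, with the corresponding factor of $\pi_0$. Then take the product with the factors of $\pi_0$ in coordinates $3,\dots,r$. The resulting measure $\pi$ satisfies $\pi\ge h_1h_2\pi_0$, and
$$I(m_\pi)=I(m)+S_3\int m .$$
Here $m$ is the convolution of $\Lambda$ with a product normal law, whose $i$th variance is $1/w_i$ if $i$ is diffuse and $1/s_i$ otherwise.

Let $m_0$ and $g$ be the convolutions of $f^2$ and $\psi\otimes\psi$ with the same law. Then $g\le m_0$, and Poisson summation gives
$$m=m_0+g\epsilon,\qquad 1+\epsilon(u)=\{1+\epsilon_1(u_1)\}\{1+\epsilon_2(u_2)\}.$$
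Here $\epsilon_i=0$ for diffuse $i$, and otherwise
$$\epsilon_i(u)=2\sum_{l\ge1}e^{-2\pi^2l^2k_i^2}\cos\frac{2\pi lk_is_iu}{\sqrt{1+s_i}} .$$
Thus $|\epsilon|\le1/2$, and $\epsilon_i^2+\epsilon_i'^2\le CS_ie^{-2k_i^2}\le C/\ell^2$. In particular, $m_0/2\le m\le3m_0/2$.

Convolution with a probability law does not increase $I$. Hence $I(m_0)\le4\int|\nabla f|^2$ and $I(g)\le C$, and
$$I(m)\le4I(m_0)+4\int\frac{|\nabla(g\epsilon)|^2}{g}\le16\int|\nabla f|^2+\frac C{\ell^2}.$$
By (6.2), $I(m_\pi)\le C/\ell$. Now (6.1) gives $G\le C/(h_1h_2\ell)\le C\Psi$.

For general $W$ and $\Gamma$, treat both coordinates as non-diffuse. Place $\Lambda$ on the first coordinate plane and take $\pi=\Lambda*\pi_0$. The marginal has the form just analyzed, and $1/h_i\le C\sqrt{S_i}k_i$. This proves the second bound. ■

### 6.3 Two kernels

The first lemma produces a saving that is more concentrated than the noise.

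**Lemma 6.2** *For $k\ge1$ there is an entire function $P_k$, real on $\mathbb R$, with $\int P_k=1$ and $\phi*P_k\ge ck\,1_{[-1/k,1/k]}$ on $\mathbb R$, such that*
$$|P_k(z)|\le Ce^{k^2/12-|z|^2/8}\qquad(z=xe^{iy},\ x\in\mathbb R,\ |y|\le1/2).\tag{6.3}$$

**Proof.** Put $b=k/7$ and
$$P_k(z)=c_b\,e^{-z^2/2}\int_{-b}^b(1-|t|/b)\,e^{t^2+2itz}dt .$$
The normalizing constant satisfies $c_b^{-1}=\sqrt{2\pi}\int_{-b}^b(1-|t|/b)e^{-t^2}dt\asymp1$. A Gaussian integral gives
$$\phi*P_k(x)=\frac{c_b\,b}{\sqrt2}\,e^{-x^2/4}\Big\{\frac{\sin(bx/2)}{bx/2}\Big\}^2,$$
which proves the lower bound. In the stated sector,
$$|e^{-z^2/2+t^2+2itz}|\le e^{-|z|^2/4+b^2+b|z|}\le e^{3b^2-|z|^2/8},$$
which proves (6.3). ■

The function $\phi$ also satisfies (6.3). The second lemma removes the effect of the random scale $\zeta$. It uses a deconvolution kernel, as in Stefanski and Carroll (1990).

**Lemma 6.3** *For $Y>0$ there is a real function $\mu_Y$ with $|\mu_Y(a)|\le Ce^{Y-6|a|}$ and the following property. If $f$ is entire and bounded on the strip $|\mathrm{Im}\,a|\le1/2$, and $|f(a)|\le be^{6|\mathrm{Re}\,a|}$ there, then*
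$$\Big|E\int f(a+\log\zeta)\mu_Y(a)\,da-f(0)\Big|\le Cb\,e^{-Y/2}.$$

**Proof.** The function $\varrho(a)=e^{-a^2/2}\sin(Ya)/(\pi a)$ has Fourier transform $\hat\varrho(y)=\int_{-Y}^Y\phi(y-t)dt$.

The characteristic function $\chi(y)$ of $\log\zeta$ is a constant times the gamma function at $1/4+iy/2$. So $1/\chi$ is entire, and Stirling's formula gives $|1/\chi(y)|\le Ce^{|\mathrm{Re}\,y|}$ for $|\mathrm{Im}\,y|\le6$. Let $\mu_Y$ be the inverse Fourier transform of $\hat\varrho/\chi$. Shifting the inversion contour to $\mathrm{Im}\,y=\pm6$ gives the bound on $\mu_Y$.

The expectation in the lemma equals $\int f\varrho$. Move this integral to $\mathrm{Im}\,a=-1/2$ and split the sine into exponentials. Move the term containing $e^{iYa}$ to $\mathrm{Im}\,a=1/2$. The pole at zero contributes $f(0)$, and each of the two remaining integrals is at most $Cbe^{-Y/2}$ in modulus. ■

### 6.4 The leading coordinates

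For a vector field $F$, define
$$\mathcal DF(u)=E[(\mathrm{div}\,F)(u/\zeta)],\qquad \mathcal QF(u)=E[\zeta^2|F(u/\zeta)|^2].$$
These are the averages over $\zeta$ of the divergence and the squared norm of $\zeta F(u/\zeta)$.

Call a function $v\ge0$ *regular* if $\min(1,t)^6v(u)\le v(u/t)\le\max(1,t)^6v(u)$ for all $t>0$. For such a function,
$$E\,v(u/\zeta)\asymp v(u),\qquad E[\zeta^2v(u/\zeta)]\le Cv(u).\tag{6.4}$$

Assume (2.2). Call a diagonal $\Gamma'$ *close to* $\Gamma$ if its values $s_i'$ are nonincreasing in $i$ and satisfy
$$s_i'\ge s_i\ \text{ for all } i,\qquad s_1'\le2s_1,\qquad s_2'\le2s_2,\qquad S_3'\le2S_3 .$$
In that case $S_i'\asymp S_i$, $\ell'\asymp\ell$ and $k_i'\asymp k_i$.

**Lemma 6.4** *Let $\Gamma$ have type $q\in\{1,2\}$. Put $T=S_3$ and $\omega(u)=T(1+T|u|^2)^{-2}$ on $\mathbb R^q$. There exist a locally Lipschitz field $F:\mathbb R^q\to\mathbb R^q$ and a real function $P$, with $|F|^2$, $|\partial_iF_i|$ and $|P|$ at most $CS_1$, such that:*

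(a) *$\mathcal DF\ge c\,\mathcal QF+P-C\omega$;*

(b) *$E_\theta P(U_1,\dots,U_q)\ge0$ for every $\theta$;*

(c) *under every $\Gamma'$ close to $\Gamma$, the marginal mean of $P(U_1,\dots,U_q)$ is at least $c\Psi(\Gamma')$.*

**Proof.** If $W$ is multiplied by $b$, the assertions are preserved by taking $\sqrt bF(\sqrt bu)$ and $bP(\sqrt bu)$. We may therefore assume $S_2=1$. When $q=1$, delete $u_2$ and all second components from the formulas below. Define the regular functions
$$e_0=(1+u_1^2+u_2^2)^{-2},\qquad e_1=\sqrt{S_1}\,(1+S_1u_1^2+u_2^2)^{-2}.$$

*Step 1: a gain at unit scale.* We find a field $F^a$ and a regular function $e_*\le1$ with
$$|F^a|^2\le e_*,\qquad \mathrm{div}\,F^a\ge e_*+\frac{e_0}{3\ell}-C\omega .\tag{6.5}$$
If $q=1$, then $1/2\le T\le1$, and $F^a=0$, $e_*=0$ suffice.

If $q=2$, put $t=|u|^2$, $F^a=u\,\eta(t)/(1+t)$ and $e_*=\eta^2/(1+t)$, where
$$\eta(t)=\Big\{2+\log\frac{1+1/T}{1+t}\Big\}^{-1}\quad(t\le1/T),\qquad \eta(t)=\frac1{2Tt}\quad(t>1/T).$$
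The derivative of $\log e_*$ with respect to $\log t$ lies in $[-3,0]$, so $e_*$ is regular. For $t<1/T$ we have $1/(3\ell)\le\eta\le1/2$ and
$$\mathrm{div}\,F^a=\frac{2\eta+2t\eta^2}{(1+t)^2}\ge\eta e_0+e_* .$$
For $t>1/T$, each of $|\mathrm{div}\,F^a|$, $e_*$ and $e_0$ is at most $C/(Tt^2)\le C\omega$. This proves (6.5).

*Step 2: concentrating the gain in the first coordinate.* Let
$$F^b=\Big(\int_{u_1}^{\sqrt{S_1}u_1}(1+x^2+u_2^2)^{-2}dx,\ 0\Big).$$
Then
$$\mathrm{div}\,F^b=e_1-e_0,\qquad |F^b|^2\le Ce_0 .\tag{6.6}$$

*Step 3: concentrating it below the noise level.* For $i\le q$ put $b_i^2=\min(w_i,4s_i)$. The definition of the type gives $S_i/3\le s_i\le b_i^2\le4S_i$. Let
$$g_i=b_i\phi(b_iu_i),\qquad p_i=\begin{cases}b_iP_{k_i}(b_iu_i)&\text{if }w_i\le4s_i,\\ g_i&\text{otherwise.}\end{cases}$$
If $q=1$, put $p_2=g_2=1$. Let a bar denote the antiderivative from $-\infty$, and define
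$$F^{(1)}=\big(\overline{(p_1-g_1)}\,p_2,\ 0\big),\qquad F^{(2)}=\big(\overline{(g_1-\phi)}(u_1)\,(p_2-g_2),\ \phi(u_1)\overline{(p_2-g_2)}\big).$$
Their divergences are $\Phi_1=(p_1-g_1)p_2$ and $\Phi_2=g_1(p_2-g_2)$, whose sum is $p_1p_2-g_1g_2$.

Put $N_i=e^{k_i^2/6}$. Each function under a bar has integral zero. Therefore (6.3) and $k_2\le k_1$ give
$$|F^{(1)}|\le CN_1(e_1/\sqrt{S_1})^{1/2},\qquad |F^{(2)}|\le CN_2e_0^{1/2},$$
and, for $|\mathrm{Im}\,a|\le1/2$,
$$|\Phi_i(e^{-a}u)|\le CN_i\,e_1(e^{-\mathrm{Re}\,a}u)\le CN_i\,e^{6|\mathrm{Re}\,a|}e_1(u).$$

Take $Y_i=k_i^2/3$, so that $e^{Y_i/2}=N_i$, and set
$$F^c(u)=\sum_{i=1}^2\int e^aF^{(i)}(e^{-a}u)\,\mu_{Y_i}(a)\,da .$$
The bound on $\mu_Y$ and the regularity of $e_0,e_1$ give $|F^c|^2\le C(N_1^6e_1/\sqrt{S_1}+N_2^6e_0)$. Here $N_1^6=e\ell\sqrt{S_1}$ and $N_2^6=e\ell$. Applying Lemma 6.3 to $f(a)=\Phi_i(e^{-a}u)$ and using $g_1g_2\le Ce_1$, we obtain
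$$|F^c|^2\le C\ell(e_0+e_1),\qquad \mathcal DF^c\ge p_1p_2-Ce_1 .\tag{6.7}$$

*Step 4: combination.* Let
$$F=F^a+\frac\varepsilon\ell F^b+\frac{\varepsilon^2}\ell F^c,\qquad P=\frac{\varepsilon^2}{\ell}p_1p_2 .$$
By (6.4)-(6.7), a sufficiently small absolute $\varepsilon$ gives
$$\mathcal DF\ge c\Big(e_*+\frac{e_0+e_1}\ell\Big)+P-C\omega,\qquad \mathcal QF\le C\Big(e_*+\frac{e_0+e_1}\ell\Big).$$
This proves (a).

The bound $|F|^2\le CS_1$ follows from (6.5)-(6.7). The derivatives $\partial_iF^a_i$ and $\partial_iF^b_i$ are at most $C\sqrt{S_1}$ in modulus. Also $|\partial_iF_i^c|$ and $|p_1p_2|$ are at most $CN_1^3\sqrt{S_1}\le C\ell S_1$. These give the remaining uniform bounds.

For (b), the coordinates are independent. Each $p_i$ is either positive or equal to $\sqrt{w_i}P_{k_i}(Z_i)$, which has nonnegative mean by Lemma 6.2.

For (c), let $i\le q$. If $w_i\le4s_i$, then $\tau_i'^2\le3$, and Lemma 6.2 shows that the marginal mean of $p_i$ is at least
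$$cb_ik_i\Pr(|\theta_i|\le1/k_i)\ge c\sqrt{S_i}\min(k_i,1/\tau_i')\ge c\sqrt{S_i}K_i' .$$
If $w_i>4s_i$, then $\tau_i'>1$ and $K_i'\le\sqrt2$. The marginal mean of $p_i=g_i$ is then $\{2\pi(b_i^{-2}+1/s_i')\}^{-1/2}\ge c\sqrt{S_i}K_i'$. Finally, $K_2'\le C$ when $q=1$. Multiplying these bounds proves (c). ■

### 6.5 Proof of Theorem 3.3 and of the lower bound in Theorem 3.2

*The fields $J_j$.* Put $v_j=T_j(1+Q_j)^{-5/4}$, $v=\sum v_j$ and $J=\sum J_j$. Since $\sum_in_{ij}=T_j+2n_{3j}$ and $\max_in_{ij}=n_{3j}\le T_j$,
$$\mathrm{div}\,J_j\ge\frac{T_j+2n_{3j}-\frac52n_{3j}}{(1+Q_j)^{5/4}}\ge\frac{v_j}2 .$$
Moreover,
$$|J_j|\le T_j^{1/2}(1+Q_j)^{-3/4}\le\min\{T_j^{1/2},\ v^{3/5}T_j^{-1/10}\}.$$
The $T_j$ form a geometric sequence. Summing separately over $T_j\le v$ and $T_j>v$ gives $|J|^2\le Cv$. The first partial derivatives of $J_j$ are bounded by $CT_j$, so the series may be differentiated term by term. Since $v$ is regular,
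$$\mathcal DJ\ge cv,\qquad \mathcal QJ\le Cv .\tag{6.8}$$

*Minimaxity.* Let $F_j$, $P^{(j)}$ and $\omega_j$ be given by Lemma 6.4 for $\Gamma_{\lambda_j}$, all being zero if $q_j=0$. Let $a_j(u)=\Pr(\mathcal A_j\mid U=u)$. This depends only on the coordinates $i>q_j$, and $\sum a_j\le20$.

We have $n_{3j}^2/T_j\le\min\{T_j,s_2(\lambda_j)\}$. So on $\mathcal A_j$, if $q_j\ge1$,
$$1+Q_j\le(1+5\zeta'^2)\Big(1+T_j\sum_{i\le q_j}u_i^2\Big).$$
Thus $1_{\mathcal A_j}\omega_j\le(1+5\zeta'^2)^{5/4}v_j$, and $a_j\omega_j\le Cv_j$.

The indicator of $\mathcal A_j$ does not depend on any coordinate on which $F_j$ acts. By the uniform bounds in Lemma 6.4, (2.1) therefore applies to (2.5). The average of $2\,\mathrm{div}\,F-|F|^2$ over $\zeta,\zeta'$ is at least
$$2\varepsilon_0\Big\{C_0\mathcal DJ+\sum_ja_j\mathcal DF_j\Big\}-\varepsilon_0^2\Big\{2C_0^2\mathcal QJ+40\sum_ja_j\mathcal QF_j\Big\}.$$
Insert (6.8) and Lemma 6.4(a). Choose $C_0$ large enough to absorb $\sum a_j\omega_j\le Cv$, and then $\varepsilon_0$ small enough to absorb the second bracket. Averaging the estimator over the Dirichlet vector cannot increase its risk. Using the independence of $a_j(U)$ and $P^{(j)}(U)$, we conclude that
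$$\Delta_{\delta^{AD}}(\theta,1)\ge\varepsilon_0\Big\{E_\theta v+2\sum_jE_\theta a_j\;E_\theta P^{(j)}\Big\}.\tag{6.9}$$
Every term of the sum is nonnegative by Lemma 6.4(b), so the saving is positive.

*The Bayes saving.* Fix $\lambda\in[\lambda_{j-1},\lambda_j]$. The ratio $s_i(\lambda)/s_i(\lambda_j)=(1+\lambda_jt_i)/(1+\lambda t_i)$ is at least 1 and nondecreasing in $i$. For $i=1,2$ it is therefore at most $S_3(\lambda)/T_j\le2$. Hence $\Gamma_\lambda$ is close to $\Gamma_{\lambda_j}$.

Under the marginal law, $U_i=\xi_i/\sqrt{s_i(\lambda)}$, so $EQ_j\le3$ and $EQ_j^*\le1$. Jensen's inequality gives $Ev\ge cT_j$. If $q_j=0$, then $\Psi(\Gamma_\lambda)\le CT_j$, and (6.9) already gives $B\ge c\Psi(\Gamma_\lambda)$.

Suppose that $q_j\ge1$. Condition on a value $\zeta'\in[1,2]$; this range has a fixed positive probability. Markov's inequality gives $\Pr(\mathcal B_j)\ge3/4$. For $l<j$, the Cauchy-Schwarz inequality gives
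$$Q_l^*\ge\frac{T_l}{S_3(\lambda)}\Big(\sum_{i\ge3}\frac{n_{il}}{T_l}|\xi_i|\Big)^2,$$
where the weights $n_{il}/T_l$ sum to one.

If a weighted average of the $|\xi_i|$ is at most $x$, then the indices with $|\xi_i|\le2x$ carry at least half the weight. By Markov's inequality, this has probability at most $2\Pr(|\xi_1|\le2x)\le4x$. Hence
$$\Pr(\mathcal B_l)\le16\{S_3(\lambda)/T_l\}^{1/2}\le16\sqrt2\;2^{-(j-l)/2}.$$
The sum of these bounds over $l\le j-20$ is less than $1/4$. The additional event used when $q_j=1$ is conditionally independent of the $\mathcal B_l$, and has probability at least $\Pr(|\xi_2|\le1)$. Thus $\Pr(\mathcal A_j)\ge c$ unconditionally.

The prior has independent coordinates, so (6.9) and Lemma 6.4(c) give
$$B(\delta^{AD};\Gamma_\lambda)\ge c\Psi(\Gamma_\lambda).$$
Together with the upper bound of Section 6.2, this proves Theorem 3.3.

*A single prior.* For any commuting $W$ and $\Gamma$, use (2.5) with just one index $j$, built from $\Gamma$ itself with $T_j=S_3$. There are then no events $\mathcal B_l$ to remove. Condition (2.4) served only to define the grid, with a common ordering of the $s_i$, and to show closeness. Since $\Gamma$ is close to itself, the same argument gives a minimax estimator with $B\ge c\Psi(\Gamma)$. This completes the proof of Theorem 3.2. ■

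**Proof of Corollary 3.1.** The bounds in (1) follow from Theorems 3.1 and 3.2, Lemma 6.1, and $k_1k_2\le k_1^2\le C\log(eS_1/H)$. If $S_3/S_1\to0$, then $S_1/H\asymp\ell\sqrt{S_1/S_2}\to\infty$, and so $G/S_1\to0$. The converse follows from $G\ge S_3/3$. In (2), $1\le K_1K_2\le2$. In (3), $S_1\ge B(\delta^{HM};\Gamma)\ge\nu(S_1-2s_1)/(\nu+2)$. ■
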